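# Simplifying the Convergence Analysis of Cyclic Reduction for Overdamped and Generic Weakly Overdamped Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q(\lambda)=\lambda^2A+\lambda B+C$, with $A$ and $B$ positive definite and $C\ne0$ positive semidefinite. Guo, Higham, and Tisseur proved that the behavior of cyclic reduction determines whether $Q$ is overdamped. They also proved linear convergence with constant at most $1/2$ for a weakly overdamped $Q$ whose two middle eigenvalues coincide, provided that this eigenvalue has all partial multiplicities equal to 2 and is semisimple in the primary and secondary solvents. We give short proofs of both theorems under their original hypotheses. The iterates satisfy two identities for every solution of a three-term recurrence, and in each case the convergence estimates follow by substituting two explicit solutions. No doubling transformation or partitioned Jordan basis of a linearization is needed. In the second theorem the same identities show that the constant is exactly $1/2$.

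**Key words.** quadratic eigenvalue problem, overdamped, weakly overdamped, solvent, cyclic reduction, three-term recurrence, critical case

**AMS subject classifications.** 15A24, 65F15, 65F30

## 1. Introduction

Consider the Hermitian quadratic matrix polynomial

$$Q(\lambda)=\lambda^2A+\lambda B+C,\qquad A,B,C\in\mathbb C^{n\times n},\quad A>0,\quad B>0,\quad C\ge0, \tag{1.1}$$

where $>0$ and $\ge0$ denote positive definiteness and semidefiniteness. These conditions on the coefficients are in force throughout. The eigenvalues of $Q$ are the $2n$ zeros of $\det Q(\lambda)$, and a *solvent* is a matrix $S$ with $AS^2+BS+C=0$. Two classes of quadratics concern us.

**Definition 1.1.** *$Q$ is overdamped if*

$$(x^*Bx)^2>4(x^*Ax)(x^*Cx)\quad\text{for every nonzero }x\in\mathbb C^n. \tag{1.2}$$

**Definition 1.2.** *$Q$ is weakly overdamped if (1.2) holds with $\ge$ in place of $>$.*

Guo and Lancaster [8] used cyclic reduction to compute two solvents of an overdamped quadratic and proved that it converges quadratically. Guo, Higham, and Tisseur [7] turned the iteration into a test for overdamping, supported by two theorems. The first [7, Thm. 3.4] characterizes overdamping in terms of the iterates. The second [7, Thm. 4.6], whose proof is much the longer, shows that on the boundary of the overdamped class the convergence is generically linear with constant at most $1/2$. Our aim is to prove both theorems in full by one short argument.

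The proof of the first theorem in [7] draws on the convergence theorem of [8] and on a bound from its proof. The proof of the second follows Lin and Xu [10] in recasting the iteration as a doubling algorithm for a $2n\times2n$ pencil. It takes two arrangements of the Jordan form of the pencil, shows that certain blocks of the two Jordan bases are nonsingular, and relates these bases to the solvents. The estimates are then extracted from eight coupled block equations by successive elimination.

The constant $1/2$ had appeared earlier in Guo's work [6] on a related matrix equation. Chiang et al. [4] simplified and extended the analysis of doubling algorithms in critical cases, and general treatments are given by Huang, Li, and Lin [9, Sec. 3.8] and Liu et al. [11, App. A]. These analyses allow more general Jordan structures than ours, and they too work from a canonical form of the pencil. Yu, Li, and Dong [13] treat a class of nongeneric weakly overdamped quadratics, which we do not consider.

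We return instead to the original view of cyclic reduction as elimination in a block tridiagonal system [2], [3], here

$$AU_{j+1}-BU_j+CU_{j-1}=0.$$

The standard error formulas [1], [2] come from solutions that are powers of a matrix. It is remarked in [7, Sec. 4] that the identities used for overdamped quadratics are insufficient in the critical case. Our observation is that they suffice once they are stated for every solution of the recurrence. A Jordan chain gives a solution that is linear in $j$. From it we build a solution on $0\le j\le N$ that is close to $I$ at one end and is $O(1/N)$ at the two points nearest the other end, and substituting this solution gives the rate at once.

Section 2 lists the classical spectral facts that we assume, none of which concerns the iteration. In section 3 we prove everything that we need about the iteration. The two theorems are proved in sections 4 and 5, and section 5 also gives matching lower bounds for the critical case.

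## 2. Preliminaries

If $Q(\lambda)x=0$ with $x\neq0$ then $\lambda$ is a root of the scalar quadratic $x^*Q(\lambda)x$. The eigenvalues of a weakly overdamped $Q$ are therefore real and nonpositive, and we order them as

$$0\ge\lambda_1\ge\cdots\ge\lambda_{2n}.$$

The following facts are taken from Markus [12, Sec. 31], as they are in [7].

**Theorem 2.1.** *Let $Q$ be as in (1.1).*

(a) *$Q$ is overdamped if and only if $Q(-\mu)<0$ for some $\mu>0$. In this case $\lambda_n>\lambda_{n+1}$.*

(b) *If $Q$ is weakly overdamped then $Q(\lambda_n)\le0$, and there are solvents $S^{(1)}$ and $S^{(2)}$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and $\lambda_{n+1},\dots,\lambda_{2n}$, respectively.*

We call $S^{(1)}$ and $S^{(2)}$ *primary* and *secondary* solvents. Note that $\lambda_{n+1}<0$. Otherwise $\lambda_1=\cdots=\lambda_{n+1}=0$, so that $C=Q(\lambda_n)\le0$ and hence $C=0$; but then $\det Q(\lambda)=\lambda^n\det(\lambda A+B)$ has only $n$ zeros at the origin. We can thus define

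$$X=-S^{(1)},\qquad Y=-\big(S^{(2)}\big)^{-1},$$

and these matrices satisfy

$$AX^2-BX+C=0,\qquad A-BY+CY^2=0. \tag{2.1}$$

The *partial multiplicities* of an eigenvalue $\lambda_0$ are the lengths of the chains in a canonical set of Jordan chains for $\lambda_0$ [5, Chap. 1]. The leading vectors of these chains form a basis of the null space of $Q(\lambda_0)$, and the first two vectors $v,w$ of a chain satisfy $Q(\lambda_0)w+Q'(\lambda_0)v=0$. So if every partial multiplicity of $\lambda_0$ is 2 then, by linearity,

$$Q(\lambda_0)v=0\quad\Longrightarrow\quad Q'(\lambda_0)v\in\operatorname{range}Q(\lambda_0). \tag{2.2}$$

We write $\|\cdot\|$ for any fixed matrix norm and $\rho(\cdot)$ for the spectral radius. Throughout,

$$N=2^k,$$

and the constants implied by $O(\cdot)$ do not depend on $k$.

## 3. The iteration and a three-term recurrence

In the notation of [7, (4.5), (4.6)], cyclic reduction starts from $A_0=A$, $C_0=C$, $G_0=0$, $H_0=B$ and computes, with $B_k=G_k+H_k$,

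$$\begin{aligned}
A_{k+1}&=A_kB_k^{-1}A_k, &\qquad G_{k+1}&=G_k-A_kB_k^{-1}C_k,\\
C_{k+1}&=C_kB_k^{-1}C_k, &\qquad H_{k+1}&=H_k-C_kB_k^{-1}A_k.
\end{aligned} \tag{3.1}$$

The iteration is *well defined* if every $B_k$ is nonsingular. By induction, $A_k$, $B_k$, and $C_k$ are Hermitian and

$$H_k=B+G_k^*,\qquad B_k=B+G_k+G_k^*. \tag{3.2}$$

We deal first with definiteness. The identity (3.3) in the next proof is the one used in [8, Lem. 6] and [7, Lem. 3.2]. Here it also gives a uniform lower bound for $B_k$.

**Lemma 3.1.** *Let $\mu>0$ and $F_k=\mu^{2^k}A_k+\mu^{-2^k}C_k$.*

(a) *If $Q(-\mu)\le0$ then (3.1) is well defined and $B_k>-\mu^{-1}Q(-\mu)\ge0$ for all $k$.*

(b) *If $B_k>0$ for $k<m$ and $B_m>F_m$ then $Q(-\mu)<0$.*

*Proof.* Put $K_k=B_k-F_k$, so that $K_0=-\mu^{-1}Q(-\mu)$. Suppose that $B_0,\dots,B_k>0$. Then $A_i>0$ and $C_i\ge0$, and hence $F_i>0$, for $i\le k+1$. Expanding $F_kB_k^{-1}F_k$ gives $F_{k+1}+B_k-B_{k+1}$, that is,

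$$K_{k+1}=B_k-F_kB_k^{-1}F_k. \tag{3.3}$$

With $M=B_k^{-1/2}F_kB_k^{-1/2}>0$ we therefore have

$$K_k=B_k^{1/2}(I-M)B_k^{1/2},\qquad K_{k+1}=B_k^{1/2}(I-M^2)B_k^{1/2}.$$

If $K_k\ge0$ then $M^2\le M$, so $B_{k+1}>K_{k+1}\ge K_k$, and (a) follows by induction. If $K_{k+1}>0$ then $M<I$, so $K_k>0$, and (b) follows by descending from $m$ to $0$. $\square$

We call a sequence of $n\times n$ matrices $U_0,\dots,U_N$ a *solution* if

$$AU_{j+1}-BU_j+CU_{j-1}=0,\qquad 0<j<N. \tag{3.4}$$

Linear combinations of solutions are solutions. The next lemma says that the $k$th iterates relate the two ends of any solution. It is the usual elimination step of cyclic reduction, and it takes the place of the doubling identity [7, (4.8)].

**Lemma 3.2.** *If (3.1) is well defined then every solution $U_0,\dots,U_N$ satisfies*

$$A_kU_N=G_kU_0+AU_1, \tag{3.5a}$$

$$C_kU_0=G_k^*U_N+CU_{N-1}. \tag{3.5b}$$

*Proof.* Both identities are trivial for $k=0$. Assume them for $k$, and let $U_0,\dots,U_{2N}$ be a solution. Its two halves give

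$$\begin{aligned}
A_kU_N&=G_kU_0+AU_1, &\qquad C_kU_0&=G_k^*U_N+CU_{N-1},\\
C_kU_N&=G_k^*U_{2N}+CU_{2N-1}, &\qquad A_kU_{2N}&=G_kU_N+AU_{N+1}.
\end{aligned}$$

Adding the two equations on the right and using (3.4) and (3.2), we obtain

$$A_kU_{2N}+C_kU_0=B_kU_N. \tag{3.6}$$

Solving for $U_N$ and substituting in the two equations on the left gives (3.5) for $k+1$. $\square$

The solvents allow us to remove $G_k$ from these identities. The formulas (3.7) below are the standard error formulas for cyclic reduction [1], [2].

**Corollary 3.3.** *Let $Q$ be weakly overdamped and let (3.1) be well defined. Then*

$$G_k-AS^{(1)}=A_kX^N,\qquad H_k+AS^{(2)}=C_kY^N, \tag{3.7}$$

*and every solution $U_0,\dots,U_N$ satisfies*

$$A_k(U_N-X^NU_0)=A(U_1-XU_0), \tag{3.8a}$$

$$C_k(U_0-Y^NU_N)=C(U_{N-1}-YU_N). \tag{3.8b}$$

*Proof.* By (2.1), $X^j$ and $Y^{N-j}$ are solutions. Inserting them in (3.5a) and (3.5b), respectively, gives

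$$G_k=A_kX^N-AX,\qquad G_k^*=C_kY^N-CY.$$

These are the formulas (3.7), since $H_k=B+G_k^*$ and $B-CY=AY^{-1}=-AS^{(2)}$. Substituting them in (3.5) gives (3.8). $\square$

## 4. Convergence analysis for overdamped quadratics

The overdamping test uses a scaled iteration [8], [7, (3.7)]. Initially and after each step, the current $A$- and $C$-iterates are multiplied by reciprocal positive scalars that make their norms equal. This leaves $G_k$, $H_k$, and $B_k$ unchanged, so the scaled iterates are

$$\widetilde A_k=\mu_k^NA_k,\qquad \widetilde C_k=\mu_k^{-N}C_k,\qquad \mu_k=\big(\|C_k\|/\|A_k\|\big)^{1/(2N)}. \tag{4.1}$$

They are defined whenever $C\ne0$ and $B_0,\dots,B_{k-1}>0$, since $A_k$ and $C_k$ are then nonzero.

The following result contains [7, Thm. 3.4] and its consequences [7, Cors. 3.5, 3.6].

**Theorem 4.1.** *For $Q$ as in (1.1) with $C\ne0$, the following are equivalent.*

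(a) *$Q$ is overdamped.*

(b) *$B_k>0$ for all $k$, $\widetilde A_k\to0$, $\widetilde C_k\to0$, and $B_k$ has a positive definite limit.*

(c) *For some $m\ge0$, $B_k>0$ for $k<m$ and $B_m>\widetilde A_m+\widetilde C_m$.*

*When they hold, $Q(-\mu_m)<0$ for every $m$ as in* (c). *Moreover, with $q=\lambda_n/\lambda_{n+1}<1$ and $\widehat B=A(S^{(1)}-S^{(2)})$,*

$$\limsup_{k\to\infty}\|\widetilde A_k\|^{1/2^k}=\limsup_{k\to\infty}\|\widetilde C_k\|^{1/2^k}\le q^{1/2},\qquad
\limsup_{k\to\infty}\|B_k-\widehat B\|^{1/2^k}\le q. \tag{4.2}$$

*Proof.* (a) $\Rightarrow$ (b): choose $\mu>0$ with $Q(-\mu)<0$. By Lemma 3.1(a), the iteration is well defined and

$$B_k>-\mu^{-1}Q(-\mu)>0\quad\text{for all }k. \tag{4.3}$$

Taking $U_j=Y^{N-j}$ in (3.8a) and $U_j=X^j$ in (3.8b) gives

$$A_k(I-X^NY^N)=A(I-XY)Y^{N-1},\qquad C_k(I-Y^NX^N)=C(I-YX)X^{N-1}.$$

Recall that $\|Z^j\|^{1/j}\to\rho(Z)$ for every square matrix $Z$. Since $\rho(X)\rho(Y)=q<1$, the factors multiplying $A_k$ and $C_k$ tend to $I$, and so

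$$\limsup_{k\to\infty}\|A_k\|^{1/N}\le\rho(Y),\qquad \limsup_{k\to\infty}\|C_k\|^{1/N}\le\rho(X).$$

By (4.1) and (3.7),

$$\|\widetilde A_k\|=\|\widetilde C_k\|=\big(\|A_k\|\,\|C_k\|\big)^{1/2},\qquad B_k-\widehat B=A_kX^N+C_kY^N.$$

This proves (4.2), and $\widehat B>0$ by (4.3).

(b) $\Rightarrow$ (c): take $m$ sufficiently large.

(c) $\Rightarrow$ (a): Lemma 3.1(b) with $\mu=\mu_m$ gives $Q(-\mu_m)<0$, and Theorem 2.1(a) applies. $\square$

## 5. Convergence analysis for generic weakly overdamped quadratics

When $\lambda_n=\lambda_{n+1}$ we have $\rho(X)\rho(Y)=1$, and the solutions $X^j$ and $Y^{N-j}$ no longer give any decay. In the generic case, where all partial multiplicities of $\lambda_n$ equal 2, we can correct each of them by a term that is linear in $j$. The result is [7, Thm. 4.6].

**Theorem 5.1.** *Let $Q$ be weakly overdamped with $\lambda_n=\lambda_{n+1}$. Suppose that every partial multiplicity of $\lambda_n$ is 2 and that $\lambda_n$ is a semisimple eigenvalue of the solvents $S^{(1)}$ and $S^{(2)}$. Then (3.1) is well defined and*

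$$\|G_k-AS^{(1)}\|=O(2^{-k}),\qquad \|H_k+AS^{(2)}\|=O(2^{-k}),\qquad \|A_k\|\,\|C_k\|=O(4^{-k}). \tag{5.1}$$

*In particular, the $k$th roots of these three quantities have upper limits at most $1/2$, $1/2$, and $1/4$, respectively.*

*Proof.* Let $\theta=-\lambda_n>0$. Since $Q(-\theta)\le0$, Lemma 3.1(a) shows that the iteration is well defined. As in [7], we replace $Q(\lambda)$ by $\theta^{-1}Q(\theta\lambda)$. This multiplies $A_k$ by $\theta^N$, $C_k$ by $\theta^{-N}$, and $S^{(i)}$ by $\theta^{-1}$, and it leaves $G_k$ and $H_k$ unchanged. The hypotheses and the quantities in (5.1) are unaffected, so we may assume that $\lambda_n=-1$.

Now $X$ and $Y$ have their eigenvalues in $[0,1]$, and the eigenvalue 1 is semisimple. Their powers therefore converge geometrically,

$$X^j\to P_1,\qquad Y^j\to P_2,$$

with $XP_1=P_1$ and $YP_2=P_2$. Postmultiplying the equations (2.1) by $P_1$ and $P_2$, respectively, gives $Q(-1)P_i=0$. By (2.2) there are matrices $R_i$ with $Q(-1)R_i=Q'(-1)P_i$. The constant sequence $P_i$ is a solution of (3.4). So is $jP_i+R_i$, because for this sequence the left-hand side of (3.4) equals

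$$(j-1)Q(-1)P_i-Q'(-1)P_i+Q(-1)R_i=0.$$

In (3.8a) take the solution

$$U_j=Y^{N-j}-P_2+\frac{jP_2+R_2}{N}. \tag{5.2}$$

Here $U_N=I+O(1/N)$, while $U_0$ and $U_1$ are $O(1/N)$. In (3.8b) take the solution

$$U_j=X^j-\frac{jP_1+R_1}{N}. \tag{5.3}$$

Here $U_0=I+O(1/N)$, while $U_N$ and $U_{N-1}$ are $O(1/N)$. Since $X^N$ and $Y^N$ are bounded, the two identities read

$$A_k\big(I+O(1/N)\big)=O(1/N),\qquad C_k\big(I+O(1/N)\big)=O(1/N).$$

Hence $A_k$ and $C_k$ are $O(1/N)$, and (3.7) gives (5.1). $\square$

The solutions $P_1$ and $jP_1+R_1$ yield two further conclusions. Part (a) below is the statement about $B_k$ in [7, Cor. 4.7], and part (b) shows that none of the bounds (5.1) can be improved.

**Corollary 5.2.** *Assume the hypotheses of Theorem 5.1.*

(a) *$\|B_k-\widehat B\|=O(2^{-k})$, where $\widehat B=A(S^{(1)}-S^{(2)})$ is positive semidefinite and singular.*

(b) *There is a $c>0$ such that, for all large $k$, the three quantities in (5.1) are at least $c\,2^{-k}$, $c\,2^{-k}$, and $c\,4^{-k}$, respectively. Their $k$th roots thus converge to $1/2$, $1/2$, and $1/4$.*

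*Proof.* We keep the normalization and notation of the previous proof, and note that $P_1^2=P_1X=P_1\ne0$.

(a) The estimate follows from (5.1), and $\widehat B\ge0$ because $B_k>0$. With $U_j=P_1$, (3.6) gives $B_kP_1=(A_k+C_k)P_1\to0$, so $\widehat BP_1=0$.

(b) With $U_j=jP_1+R_1$, (3.8a) becomes

$$A_k(NP_1+R_1-X^NR_1)=AW,\qquad W=P_1+(I-X)R_1,$$

and $W\ne0$ because $P_1W=P_1$. Since $A_k\to0$, it follows from (3.7) that

$$N(G_k-AS^{(1)})P_1=NA_kP_1\to AW\ne0.$$

This is the first bound. Subtracting from $H_k=B+G_k^*$ its limit gives $H_k+AS^{(2)}=(G_k-AS^{(1)})^*$, and hence the second. By (3.7) and the boundedness of $X^N$ and $Y^N$, both $\|A_k\|$ and $\|C_k\|$ are then at least a positive multiple of $1/N$, which gives the third. $\square$

The scalar quadratic $Q(\lambda)=(\lambda+1)^2$ illustrates the proof. Here $X=Y=P_2=1$ and we can take $R_2=0$. The solution (5.2) is the straight line $U_j=j/N$, and (3.8a) states that $A_k=2^{-k}$.

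The assumption on the partial multiplicities was used only to obtain $R_1$ and $R_2$. It cannot be dropped, as is shown by the example $Q(\lambda)=\operatorname{diag}(\lambda^2+3\lambda+2,\ \lambda^2+\lambda)$ of [7, Sec. 4]. For this quadratic $Q(-1)=0$ and $Q'(-1)$ is nonsingular, so the $R_i$ do not exist, and neither $A_k$ nor $C_k$ tends to zero.
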